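# A Two-Thirds Law for Inertia in Split Variational Inclusion and Fixed Point Problems for Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much inertia is tolerated by the method of Nwawuru and Chukwuemeka for split variational inclusion and semigroup fixed point problems in real Hilbert spaces. The method averages the semigroup over intervals $[0,t_n]$ and limits the inertial step by a safeguard. Suppose that the safeguard is removed, that the relaxation weights tend to one, and that $t_{n-1}\le t_n\le qt_{n-1}$. Let $\alpha^*(q)$ be the supremum of the numbers $\bar\alpha$ such that all choices of inertial factors in $[0,\bar\alpha]$ give strong convergence. We prove that $\alpha^*(q)>0$ and that $\alpha^*(q)\sim(4q)^{-2/3}$ as $q\to\infty$. For gradient flows of continuous convex functions the threshold is asymptotic to $2/\log q$, while for affine semigroups it stays bounded away from zero. We also weaken the safeguard. The weaker condition is optimal when the weights tend to one, $t_n/t_{n-1}$ increases to infinity and the damping parameters decrease regularly.

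**Keywords:** Split variational inclusion problem, Inertial method, Nonexpansive semigroup, Integral mean, Sharp threshold.

**MSC2010:** 47H09, 47H20, 47J25.

## 1 Introduction

Let $B_1$ and $B_2$ be maximal monotone operators on real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Let $\{T(s):s\ge0\}$ be a nonexpansive semigroup on $H_1$ with common fixed point set $F(T)$. We consider the problem of finding $x^*\in H_1$ such that

$$0\in B_1(x^*),\qquad 0\in B_2(Ax^*),\qquad x^*\in F(T).\tag{1.1}$$

The first two conditions form the split variational inclusion problem of Moudafi [1] and Byrne et al. [2]. The third is usually treated through the integral means

$$M_tx=\frac1t\int_0^tT(s)x\,ds.$$

Shimizu and Takahashi [3] used these means with $t=t_n\to\infty$, and Suzuki [4] showed that a fixed interval suffices for an implicit scheme. Che and Li [5] combined the means with a self-adaptive stepsize to solve (1.1).

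Nwawuru and Chukwuemeka [6] added inertia and damping, and proposed the method

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ u_n=J_\lambda^{B_1}\big(w_n+\gamma_nA^*(J_\lambda^{B_2}-I)Aw_n\big),\\ x_{n+1}=(1-\theta_n-\beta_n)w_n+\theta_nM_{t_n}u_n.\end{cases}\tag{1.2}$$

Like related methods (see, e.g., [7]), it relies on the safeguard

$$\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n,\qquad \varepsilon_n=o(\beta_n).\tag{1.3}$$

The hypotheses of [6] place no restriction on $t_n$ and allow $\theta_n\to1$. The experiment there uses $\theta_n=1-\beta_n$.

Two kinds of classical results need no safeguard. Alvarez and Attouch [8] proved weak convergence of

$$x_{n+1}=J^{B}_{t_n}\big(x_n+\alpha_n(x_n-x_{n-1})\big)$$

for nondecreasing $\alpha_n\le\bar\alpha<1/3$ and $\inf t_n>0$, however fast $t_n$ grows. Maingé [9] and Boţ et al. [10] treated relaxed nonexpansive mappings. The inertia they allow tends to zero as the relaxation weight tends to one.

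**Remark 1.1.** Neither kind of result covers (1.2) when $\theta_n\to1$, since an integral mean need not be firmly nonexpansive. It is therefore natural to ask whether the method then tolerates a fixed amount of inertia, and whether the answer depends on $t_n$.

We answer both questions affirmatively. For $\theta_n\to1$ and $t_{n-1}\le t_n\le qt_{n-1}$, the largest safe upper bound for the factors $\alpha_n$ is positive, and it behaves as follows.

| Class of semigroups | Inertial threshold as $q\to\infty$ |
|---|---|
| affine | bounded away from $0$ |
| convex gradient flows | $(1+o(1))\,2/\log q$ |
| all nonexpansive semigroups | $(1+o(1))\,(4q)^{-2/3}$ |

Thus rapidly lengthening the averages can make the iterates unbounded under very small inertia. Neither resolvents nor affine semigroups show this effect. The exponent $2/3$ also determines how far (1.3) can be weakened when $t_n$ grows rapidly.

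The main tool is an inequality for two consecutive means. The estimate used in [5] and [6, Lemma 2.6] is equivalent to $\|M_tx-p\|\le\|x-p\|$ for $p\in F(T)$. A special case of our Lemma 4.1 is, for $q\ge1$,

$$\|M_{qt}M_tx-M_tx\|^2\le(1+Cq^{-1/3})(4q)^{2/3}\big(\|x-p\|^2-\|M_{qt}M_tx-p\|^2\big).$$

To our knowledge, this inequality and the two asymptotic laws are new. Our treatment of the inertial recursion through positive parts follows [8]. The examples join planar motions in successive dimensions, an idea that goes back to Genel and Lindenstrauss [11] and Baillon [12]. See Bauschke and Tung [13] for recent counterexamples concerning Cesàro means without inertia.

Section 2 collects definitions and lemmas, and Section 3 states the algorithm and the main theorems. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 concludes the paper.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $a^+=\max\{a,0\}$. The letter $C$ denotes absolute constants that may change from line to line.

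For a maximal monotone operator $B$, the resolvent $J_\lambda^B=(I+\lambda B)^{-1}$ and the mapping $I-J_\lambda^B$ are firmly nonexpansive. The fixed points of $J_\lambda^B$ are the zeros of $B$. We also use the demiclosedness principle: if $U$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$, then $Uy=y$.

**Definition 2.1.** A *nonexpansive semigroup* on $H$ is a family of nonexpansive mappings $T(s):H\to H$, $s\ge0$, such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous.

**Lemma 2.2** (see [14, Chapters II and III]).

(a) A monotone subset of $H\times H$ with bounded range has a maximal monotone extension with domain $H$.

(b) A maximal monotone operator $B$ with domain $H$ generates a nonexpansive semigroup with $F(T)=B^{-1}(0)$. On each interval $[0,t]$, the orbit of $x$ is the unique Lipschitz solution of $\dot y\in-By$ a.e., $y(0)=x$.

(c) If $B=\partial f$ with $f:H\to\mathbb R$ continuous and convex, then $f$ is locally absolutely continuous along each orbit $y$, and for all $z\in H$ and almost all $s$,

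$$\frac d{ds}f(y(s))=-\|\dot y(s)\|^2,\qquad \frac d{ds}\|y(s)-z\|^2\le2\big(f(z)-f(y(s))\big).$$

Part (a) follows by applying two standard facts to the inverse operator. A monotone operator has a maximal extension whose domain lies in the closed convex hull of the original domain, and a maximal monotone operator with bounded domain is surjective.

**Definition 2.3.** Let $\mathcal N$ be the class of all nonexpansive semigroups, $\mathcal G$ the subclass described in Lemma 2.2(c), and $\mathcal A$ the subclass in which every $T(s)$ is affine. For $q\ge1$ put

$$\kappa_{\mathcal N}(q)=(4q)^{-2/3},\qquad \kappa_{\mathcal G}(q)=\frac2{2+\log q},\qquad \kappa_{\mathcal A}(q)=1.$$

For a fixed $p\in F(T)$, define

$$V_t(x)=\frac1t\int_0^t\|T(s)x-M_tx\|^2ds,\qquad \Lambda_t(x)=\|x-p\|^2-\|M_tx-p\|^2.$$

**Lemma 2.4.** Let $V=V_t(x)$ and $\bar x=T(t)x$. Then

$$V\le\Lambda_t(x),\qquad \|\bar x-M_tx\|\le5\sqrt V,\qquad \|T(s)\bar x-\bar x\|\le6\sqrt V\quad(0\le s\le t).$$

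**Proof.** The first inequality follows from

$$V+\|M_tx-p\|^2=\frac1t\int_0^t\|T(s)x-p\|^2ds\le\|x-p\|^2.$$

Let $s\le t/2$. The function $r\mapsto\|T(r+s)x-T(r)x\|^2$ is nonincreasing, and its integral over $[0,t-s]$ is at most $4tV$. Hence it is at most $8V$ for $r\ge t-s$.

Taking $r=t$ gives $\|T(s)\bar x-\bar x\|\le\sqrt{8V}$, and doubling $s$ gives the third inequality. For the second, choose $s\le t/2$ with $\|T(t-s)x-M_tx\|^2\le2V$ and take $r=t-s$. ∎

**Lemma 2.5.** Let $W_n\ge0$, $\beta_n\in(0,1)$ and $b>0$. Suppose that

$$W_{l+1}\le W_k+b+\sum_{n=k}^l\beta_n(b-W_n)\qquad(k_0\le k\le l\le N).\tag{2.1}$$

Then $W_{l+1}\le W_{k_0}+4b$ for $k_0\le l\le N$. If $N=\infty$ and $\sum\beta_n=\infty$, then $\limsup W_n\le4b$.

**Proof.** If $W_k\le2b$ for some $k\in[k_0,l]$, the last such $k$ gives $W_{l+1}\le4b$. Otherwise $W_{l+1}\le W_{k_0}+b-b\sum_{n=k_0}^l\beta_n$. This second case is impossible for large $l$ when $\sum\beta_n=\infty$. ∎

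## 3 The Main Result

**Assumption 3.1.** The data $A,B_1,B_2,T$ are as in (1.1), $\lambda>0$, and the solution set $\Phi$ of (1.1) is nonempty.

**Assumption 3.2.** The parameters satisfy:

1. $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.
2. $a\le\theta_n\le1-\beta_n$ for some $a>0$.
3. $\alpha_n\in[0,1]$ and $\limsup\alpha_n<1$.
4. $0<t_1\le t_2\le\cdots$.

We write

$$\eta_n=1-\theta_n-\beta_n,\qquad q_n=t_n/t_{n-1},\qquad \kappa_n=\eta_n+q_n^{-2/3}.$$

**Algorithm 3.3.** Choose $x_0,x_1\in H_1$. For $n\ge1$ compute

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad r_n=(J_\lambda^{B_2}-I)Aw_n,\\ z_n=w_n+\gamma_nA^*r_n,\qquad u_n=J_\lambda^{B_1}z_n,\\ x_{n+1}=\eta_nw_n+\theta_nM_{t_n}u_n,\end{cases}$$

where $\inf\gamma_n>0$ and $\gamma_n\|A^*r_n\|^2\le\|r_n\|^2$.

**Remark 3.4.** The stepsize rule includes that of [6] and remains meaningful when $r_n=0$. We do not impose the condition $0<\liminf\alpha_n<\limsup\alpha_n$ of [6]. The set $\Phi$ is closed and convex, and $P_\Phi0$ denotes its element of least norm.

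For a class $\mathcal C\in\{\mathcal N,\mathcal G,\mathcal A\}$, let $\alpha^*_{\mathcal C}(q)$ be the supremum of the numbers $\bar\alpha\in[0,1)$ with the following property. Algorithm 3.3 converges strongly to $P_\Phi0$ whenever Assumptions 3.1 and 3.2 hold, $T\in\mathcal C$, $\theta_n\to1$, and $q_n\le q$ and $\alpha_n\le\bar\alpha$ for all $n$.

**Theorem 3.5.** The three thresholds are positive for every $q\ge1$, and

$$\lim_{q\to\infty}(4q)^{2/3}\alpha^*_{\mathcal N}(q)=1,\qquad \lim_{q\to\infty}\frac{\log q}{2}\,\alpha^*_{\mathcal G}(q)=1,\qquad \inf_{q\ge1}\alpha^*_{\mathcal A}(q)>0.$$

**Theorem 3.6.** Let $\beta_n,\theta_n,t_n$ satisfy Assumption 3.2, let $\varepsilon_n>0$, and put

$$\chi_n=\frac{\varepsilon_n}{\beta_n+\sqrt{\beta_n\kappa_{n-1}}}.$$

Consider the runs of Algorithm 3.3 under Assumptions 3.1 and 3.2 that satisfy $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

(a) If $\chi_n\to0$, every such run converges strongly to $P_\Phi0$.

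(b) Suppose that $\theta_n\to1$, that $q_n$ is nondecreasing and unbounded, and that $\beta_{n+1}\le\beta_n\le2\beta_{n+1}$. If $\liminf\chi_n>0$, then some such run in $\ell^2$ does not converge strongly to $P_\Phi0$.

For power sequences the two parts give an exact criterion.

**Corollary 3.7.** Let $\beta_n=(n+1)^{-b}$ with $0<b\le1$, $\theta_n=1-\beta_n$, $t_n=(n!)^c$ with $c>0$, and $\varepsilon_n=n^{-e}$. All the runs in Theorem 3.6 converge strongly to $P_\Phi0$ if and only if

$$e>\min\Big\{b,\ \frac b2+\frac c3\Big\}.$$

In particular, the requirement $e>b$ imposed by (1.3) is optimal exactly when $c\ge3b/2$.

## 4 Convergence Analysis

The next lemma rests on a simple observation. If an orbit has small variance, then nearby orbits move slowly. The next orbit therefore needs a long time to travel far, and that time contributes to its own variance.

**Lemma 4.1.** Let $T\in\mathcal C$ and $p\in F(T)$. There is a function $S_t(x)$ with $0\le S_t(x)\le\Lambda_t(x)$ such that the following holds. If $x,y\in H$, $0<t\le t'\le qt$ and $\kappa=\kappa_{\mathcal C}(q)$, then

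$$\begin{aligned}\kappa\|M_{t'}y-M_tx\|^2\le{}&\Lambda_{t'}(y)+S_t(x)-S_{t'}(y)\\&+C\sqrt\kappa\,\big(\Lambda_t(x)+\Lambda_{t'}(y)+\|y-M_tx\|^2\big).\end{aligned}$$

**Proof.** Write $m,V,\Lambda,S$ for $M_tx,V_t(x),\Lambda_t(x),S_t(x)$, and use primes for the same quantities at $(t',y)$. Put $y(s)=T(s)y$. Since $\kappa\le1$, for $L,E\ge0$ we have

$$\kappa(L+E)^2\le(1+\sqrt\kappa)\kappa L^2+2\sqrt\kappa E^2.\tag{4.1}$$

It therefore suffices to find $L,E\ge0$ such that $\|m'-m\|\le L+E$, $E^2\le C(\Lambda+\Lambda'+\|y-m\|^2)$, and

$$\kappa L^2+S'-S\le(1+C\sqrt\kappa)\Lambda'.\tag{4.2}$$

**Case 1: $\mathcal C=\mathcal N$.** Let $\bar x=T(t)x$ and define

$$\varphi(s)=\|T(s)\bar x-\bar x\|,\qquad v=\inf_{0<s\le t}\frac{\varphi(s)}s,\qquad S_t(x)=\frac{v^2t^2}{12}.$$

For $0\le r\le s\le t$, nonexpansiveness of $T(t-r)$ gives $\|T(s)x-T(r)x\|\ge\varphi(s-r)\ge v(s-r)$. Hence, for every nondegenerate interval $K\subset[0,t]$,

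$$\int_K\|T(s)x-m\|^2ds\ge\frac1{2|K|}\int_K\int_K\|T(s)x-T(r)x\|^2dr\,ds\ge\frac{v^2|K|^3}{12}.\tag{4.3}$$

In particular $S\le V\le\Lambda$.

The function $\varphi$ is subadditive. By Lemma 2.4, $\varphi(s)\le(s/r)\varphi(r)+6\sqrt V$ for all $s\ge0$ and $0<r\le t$. Thus $\varphi(s)\le vs+6\sqrt V$, and

$$\|y(s)-m\|\le\|y-\bar x\|+\varphi(s)+\|\bar x-m\|\le vs+E,\qquad E:=\|y-m\|+16\sqrt V.$$

Put $L=(\|m'-m\|-E)^+$. If $L=0$, then (4.2) is clear. Otherwise $\|y(s)-m'\|\ge L-vs$. Let $\tau=\min\{1,L/(vt')\}$, with $\tau=1$ if $v=0$. On $[0,\tau t']$ we have $L-vs\ge L(1-s/(\tau t'))$. On $[\tau t',t']$ we apply (4.3) to the orbit of $y$. This gives

$$V'\ge\frac{\tau L^2}3+(1-\tau)^3S'.\tag{4.4}$$

If $\tau\ge\sqrt\kappa$, then $\kappa L^2\le3\sqrt\kappa V'$, and (4.2) follows from $S'\le V'\le\Lambda'$.

If $\tau<\sqrt\kappa$, then $vt\ge L/(q\tau)$. The arithmetic–geometric mean inequality gives

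$$\frac{\tau L^2}3+S\ge L^2\Big(\frac\tau6+\frac\tau6+\frac1{12q^2\tau^2}\Big)\ge(4q)^{-2/3}L^2=\kappa L^2.$$

By (4.4), $\kappa L^2+S'-S\le(1-\sqrt\kappa)^{-3}V'$. Since $\sqrt\kappa\le4^{-1/3}$, this proves (4.2).

**Case 2: $\mathcal C=\mathcal G$.** Take $S=0$ and normalize $f(p)=\min f=0$. Lemma 2.2(c) and integration by parts give the classical estimate

$$\int_0^sr\|\dot y(r)\|^2dr\le\int_0^sf(y(r))\,dr\le\tfrac12\big(\|y-p\|^2-\|y(s)-p\|^2\big).$$

Averaging over $s\in[0,t']$ yields

$$\int_0^{t'}\Big(1-\frac r{t'}\Big)r\|\dot y(r)\|^2dr\le\int_0^{t'}\Big(1-\frac r{t'}\Big)f(y(r))\,dr\le\frac{\Lambda'}2.\tag{4.5}$$

The same estimate holds for $(t,x)$. Both $f(T(r)x)$ and $1-r/t$ are nonincreasing in $r$, so the inequalities of Jensen and Chebyshev give

$$f(m)\le\frac1t\int_0^tf(T(r)x)\,dr\le\frac2t\int_0^t\Big(1-\frac rt\Big)f(T(r)x)\,dr\le\frac\Lambda t.$$

Lemma 2.2(c) with $z=m$ now shows that $\|y(s)-m\|^2\le E^2:=\|y-m\|^2+2\Lambda$ for $s\le t$. Moreover,

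$$m'=\frac1{t'}\int_0^{t'}y(\min\{s,t\})\,ds+\int_t^{t'}\Big(1-\frac r{t'}\Big)\dot y(r)\,dr.$$

The first term is within $E$ of $m$. Let $L$ be the norm of the second. By (4.5) and the Cauchy–Schwarz inequality, $L^2\le\frac12\Lambda'\log q$. Hence $\kappa L^2\le\Lambda'$.

**Case 3: $\mathcal C=\mathcal A$.** Translate $p$ to $0$ and complexify. By Sz.-Nagy's dilation theorem [15, Chapter I], $T(s)$ is the compression to $H$ of a strongly continuous unitary group on a larger Hilbert space. Let $\widetilde m$ be the mean of the orbit of $y$ under this group over $[0,t']$.

For $\psi(\xi)=(e^{i\xi}-1)/(i\xi)$ and real $\xi$, we have $|1-\psi(\xi)|^2\le4\min\{\xi^2,1\}\le C(1-|\psi(\xi)|^2)$. Since $m'$ is the projection of $\widetilde m$ onto $H$, the spectral theorem gives

$$\|m'-y\|^2\le\|\widetilde m-y\|^2\le C(\|y\|^2-\|\widetilde m\|^2)\le C\Lambda'.$$

Take $S=L=0$ and $E=\|m'-y\|+\|y-m\|$. ∎

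**Theorem 4.2.** There is an absolute constant $C_0$ such that, under Assumptions 3.1 and 3.2, Algorithm 3.3 converges strongly to $P_\Phi0$ in each of the following cases.

(a) $T\in\mathcal C$, $\theta_n\to1$, $q_n\le q$, and $\alpha_n\le\bar\alpha:=\kappa/(1+C_0\sqrt\kappa)$, where $\kappa=\kappa_{\mathcal C}(q)$.

(b) $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$ and $\chi_n\to0$.

**Proof.** Put $p=P_\Phi0$ and

$$m_n=M_{t_n}u_n,\qquad h_n=\|x_n-p\|^2,\qquad d_n=\|x_{n+1}-x_n\|,$$

$$R_n=1+\|p\|+\max_{j\le n}\|x_j-p\|,\qquad \pi_n=\langle p,p-x_{n+1}\rangle^+.$$

We shall compare the inertial gain $G_n=\alpha_n(1+\alpha_n)d_{n-1}^2$ with the dissipation

$$D_n=\gamma_n\|r_n\|^2+\|u_n-z_n\|^2+\Lambda_{t_n}(u_n)+\eta_n\|m_n-w_n\|^2.$$

**Step I: Estimates for one iteration.** Firm nonexpansiveness gives $\langle r_n,Aw_n-Ap\rangle\le-\|r_n\|^2$, and the stepsize rule gives $\|z_n-w_n\|^2\le\gamma_n\|r_n\|^2$. Therefore

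$$\|u_n-p\|^2\le\|w_n-p\|^2-\gamma_n\|r_n\|^2-\|u_n-z_n\|^2.$$

The point $y_n=x_{n+1}/(1-\beta_n)$ is a convex combination of $w_n$ and $m_n$. Expanding $\|y_n-p\|^2$ gives

$$(1-\beta_n)\|y_n-p\|^2\le(1-\beta_n)\|w_n-p\|^2-\theta_nD_n.$$

We also have $x_{n+1}-p=(1-\beta_n)(y_n-p)-\beta_np$ and $\|w_n-p\|^2=h_n+\alpha_n(h_n-h_{n-1})+G_n$. Hence

$$h_{n+1}\le(1-\beta_n)h_n+\alpha_n(h_n-h_{n-1})^++G_n-\theta_nD_n+2\beta_n\pi_n.\tag{4.6}$$

Further, $\|m_n\|\le3R_n$, $\|x_{n+1}-p\|\le3R_n$ and $d_n\le4R_n$. Since $x_{n+1}-m_n=\eta_n(w_n-m_n)-\beta_nm_n$, the definitions give

$$\|x_{n+1}-m_n\|\le\sqrt{D_n}+3\beta_nR_n,\qquad \|u_n-w_n\|^2\le2D_n,\qquad \|w_n-x_n\|^2=\alpha_n^2d_{n-1}^2\le G_n.\tag{4.7}$$

**Step II: The length of a step.** Put $S_n=S_{t_n}(u_n)\in[0,D_n]$ and

$$Q_n=D_n+D_{n-1}+\alpha_n^2d_{n-1}^2+(\beta_n^2+\beta_{n-1}^2)R_n^2.$$

By (4.7), $\|u_n-m_{n-1}\|^2\le CQ_n$ and $d_n\le\|m_n-m_{n-1}\|+C\sqrt{Q_n}$. By Lemma 4.1 and (4.1), there is an absolute constant $C_1$ such that

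$$\kappa d_n^2\le D_n+S_{n-1}-S_n+C_1\sqrt\kappa\,Q_n\tag{4.8}$$

whenever $T\in\mathcal C$, $q\ge q_n$ and $\kappa=\kappa_{\mathcal C}(q)$.

Also $d_n\le\|m_n-w_n\|+C\sqrt{Q_n}$, so $\eta_nd_n^2\le CQ_n$. Combining this with (4.8) for $\mathcal C=\mathcal N$ and $q=q_n$ gives

$$\kappa_nd_n^2\le CQ_n.\tag{4.9}$$

**Step III: The dissipation absorbs the gain.** We find $\rho\in(\limsup\alpha_n,1)$, $c>0$, $Z_n\ge0$ and $0\le\delta_n=o(\beta_{n-1}+\beta_n+\beta_{n+1})$ such that, for large $n$,

$$Z_{n+1}-Z_n+\frac{G_n}{1-\rho}-\theta_nD_n\le-c(Z_n+D_n+G_n)+\delta_nR_n^2.\tag{4.10}$$

In case (a), put $\nu=C_1\sqrt\kappa$ and $C_0=3+7C_1$. Then $\bar\alpha\le\sqrt\kappa/2$, so

$$(1+2\nu)\frac{\bar\alpha(1+\bar\alpha)}{1-\bar\alpha}+\nu\bar\alpha^2\le\bar\alpha\big(1+(2+7C_1)\sqrt\kappa\big)<\kappa.$$

We can therefore choose $\rho\in(\bar\alpha,1)$ and $\mu>0$ with

$$3c_1:=1-\mu(1+2\nu)>0,\qquad \frac{\bar\alpha(1+\bar\alpha)}{1-\rho}<\mu(\kappa-\nu\bar\alpha^2).$$

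Let $Z_n=\mu(\kappa d_{n-1}^2+S_{n-1}+\nu D_{n-1})+c_1D_{n-1}$. By (4.8),

$$Z_{n+1}-Z_n\le(1-2c_1)D_n-c_1D_{n-1}-\mu(\kappa-\nu\bar\alpha^2)d_{n-1}^2+\mu\nu(\beta_n^2+\beta_{n-1}^2)R_n^2.$$

Eventually $\theta_n\ge1-c_1$. Since $Z_n+G_n$ is at most a fixed multiple of $D_{n-1}+d_{n-1}^2$, (4.10) follows.

In case (b), (4.9) gives

$$G_{n+1}\le2\varepsilon_{n+1}d_n\le\chi_{n+1}\big(2\beta_{n+1}d_n+\beta_{n+1}+\kappa_nd_n^2\big)\le C\chi_{n+1}\big(\beta_{n+1}R_n^2+Q_n\big).$$

Take any $\rho\in(\limsup\alpha_n,1)$ and $Z_n=2G_n/(1-\rho)+aD_{n-1}/2$. The left side of (4.10) is at most

$$\frac{2G_{n+1}-G_n}{1-\rho}-\frac a2(D_n+D_{n-1}).$$

Since $\chi_n\to0$ and $\alpha_n^2d_{n-1}^2\le G_n$, (4.10) follows again.

**Step IV: The sequence is bounded.** Put $\Delta_n=h_{n+1}-h_n$ and $Y_n=h_n+\frac\rho{1-\rho}\Delta_{n-1}^+$. For large $n$ we have $\alpha_n+\beta_n\rho/(1-\rho)\le\rho$, so (4.6) gives

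$$\Delta_n-\rho\Delta_{n-1}^+\le b_n:=-\beta_nY_n-\theta_nD_n+G_n+2\beta_n\pi_n.$$

If $\Delta_n\ge0$, then $Y_{n+1}-Y_n\le b_n/(1-\rho)$. If $\Delta_n<0$, then $Y_{n+1}-Y_n\le b_n$. In both cases

$$Y_{n+1}-Y_n\le-\beta_nY_n-\theta_nD_n+\frac{G_n+2\beta_n\pi_n}{1-\rho}.$$

Add (4.10), and put $W_n=Y_n+Z_n\ge h_n$ and $K=2/(1-\rho)$. For large $n$,

$$W_{n+1}\le(1-\beta_n)W_n-c(D_n+G_n)+K\beta_n\pi_n+\delta_nR_n^2.\tag{4.11}$$

For every $\delta>0$, the condition on $\delta_n$ implies that

$$\sum_{n=k}^l\delta_n\le\delta\Big(1+\sum_{n=k}^l\beta_n\Big)\qquad\text{for all large }k\text{ and all }l\ge k.\tag{4.12}$$

Take $\delta=1/8$ and sum (4.11). This gives (2.1) with $b=3K\|p\|R_N+R_N^2/8$ and with $k_0$ independent of $N$. By Lemma 2.5,

$$(R_N-1-\|p\|)^2=\max_{n\le N}h_n\le\max_{n\le k_0}h_n+W_{k_0}+12K\|p\|R_N+\tfrac12R_N^2.$$

Hence $R:=\sup R_N<\infty$.

**Step V: Strong convergence.** Suppose that along a subsequence $D_n+D_{n+1}+G_{n+1}\to0$ and $x_{n+1}\rightharpoonup z$. By Step I and Lemma 2.4, the points $w_{n+1}$, $z_{n+1}$ and $\bar u_n=T(t_n)u_n$ also converge weakly to $z$. Moreover,

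$$r_{n+1}\to0,\qquad z_{n+1}-J_\lambda^{B_1}z_{n+1}\to0,\qquad T(s)\bar u_n-\bar u_n\to0\quad(0\le s\le t_1).$$

Demiclosedness gives $z\in\Phi$. Thus $\langle p,p-z\rangle\le0$, and $\pi_n\to0$ along this subsequence.

Now fix $\delta>0$. By weak compactness and the preceding paragraph, $D_n+D_{n+1}+G_{n+1}$ is bounded away from zero on the large indices with $\pi_n>\delta$. Since $\beta_n\pi_n\to0$, for large $n$ we have

$$K\beta_n\pi_n\le K\delta\beta_n+\frac c2(D_n+D_{n+1}+G_{n+1}).$$

Sum (4.11) from $k$ to $l$. Use this bound for $n<l$, the bound $K\beta_l\pi_l\le\delta$ for $n=l$, and (4.12). We obtain (2.1) for all large $k$ and all $l\ge k$, with $b=(K+1+R^2)\delta$. Since $\delta$ is arbitrary, Lemma 2.5 gives $W_n\to0$. Hence $x_n\to p$. ∎

## 5 Examples

In all the examples $H_1=H_2=\ell^2$, $A=I$ and $B_1=B_2=0$, so that $u_n=w_n$. The semigroups fix the origin, so $P_\Phi0=0$.

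Let $e_0,e_1,\dots$ be the standard basis. Given lengths $\ell_j\in(0,1/4]$, define arcs on the unit sphere by

$$\Gamma_j(\phi)=\cos\phi\,\mathbf a_j+\sin\phi\,\mathbf b_j\qquad(0\le\phi\le\ell_j),$$

$$\mathbf a_1=e_0,\quad \mathbf b_1=e_1,\qquad \mathbf a_{j+1}=\Gamma_j(\ell_j),\quad \mathbf b_{j+1}=\tfrac12\Gamma_j'(\ell_j)+\tfrac{\sqrt3}2e_{j+1}.$$

**Lemma 5.1.** Let $y=\Gamma_i(\phi)$ and $z=\Gamma_j(\psi)$, with tangents $y'=\Gamma_i'(\phi)$ and $z'=\Gamma_j'(\psi)$. Assume that $i<j$, or that $i=j$ and $\phi\le\psi$. Then

$$\langle y,z\rangle>0,\qquad 0\le-\langle y,z'\rangle\le4^{j-i}\langle y',z\rangle.$$

If $i<j$, then also $\langle y',z\rangle\ge(\ell_i-\phi)\langle y,z\rangle$.

**Proof.** Let $s$ be the arclength from $y$ to $z$, and put $X(s)=\langle y,z\rangle$ and $Y(s)=\langle y',z\rangle$. On the initial arc $X=\cos s$ and $Y=\sin s$, which settles the case $i=j$. On every arc $X''=-X$ and $Y''=-Y$, and at each corner both first derivatives are halved.

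As long as $X>0$, the angle $\vartheta=\arctan(-X'/X)$ increases at unit speed, and its tangent is halved at each corner. Since $\arctan\frac12+\frac14<\frac\pi4$, induction gives $0\le\vartheta\le\min\{s,\pi/4\}$. Thus $X'\ge-X$, so $X$ stays positive, and $0\le-X'\le2sX$.

After $N$ corners, $Y'X-YX'=2^{-N}$, so $(Y/X)'\ge2^{-N}$. For $i<j$ it follows that $Y/X\ge\ell_i-\phi$ and $Y/X\ge2^{i-j}s$. Hence $-X'\le2^{j-i+1}Y\le4^{j-i}Y$. ∎

We use polar coordinates $(r,\phi)$ for the point $r\Gamma_j(\phi)$.

**Lemma 5.2.**

(a) Let $v_j(\phi)$ be positive and nonincreasing, with $4\sup v_{j+1}\le\inf v_j$. There is a semigroup in $\mathcal N$ that fixes $0$ and whose orbit segments include, for every $j$, the solutions of

$$\dot r=0,\qquad \dot\phi=v_j(\phi)\tag{5.1}$$

in the region $0<r\le2^j$, $0\le\phi\le\ell_j$.

(b) Let $0<h<\ell_j$ and $g_j(\phi)=c_je^{-\phi/h}$, where $0<2c_{j+1}/h\le g_j(\ell_j)$ for all $j$. There is a semigroup in $\mathcal G$ that fixes $0$ and whose orbit segments include, for every $j$, the solutions of

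$$\dot r=-g_j(\phi),\qquad r\dot\phi=g_j(\phi)/h\tag{5.2}$$

in the region $r>0$, $0\le\phi\le\ell_j-h$.

**Proof.** (a) Consider the pairs $\big(r\Gamma_j(\phi),-rv_j(\phi)\Gamma_j'(\phi)\big)$ with $0\le r\le2^j$. Take two of them, with radii $r,\tilde r$, ordered as in Lemma 5.1. The inner product of their differences is

$$r\tilde r\big(v_i(\phi)\langle y',z\rangle+v_j(\psi)\langle y,z'\rangle\big).$$

This is nonnegative because $v_j(\psi)\le4^{i-j}v_i(\phi)$. So the pairs form a monotone set with bounded range that contains $(0,0)$. Apply Lemma 2.2(a) and (b).

(b) For $0\le\phi\le\ell_j-h$ put $\xi_j(\phi)=g_j(\phi)\big(\Gamma_j(\phi)-\Gamma_j'(\phi)/h\big)$, so that $\|\xi_j(\phi)\|\le2c_j/h$. The function

$$f(x)=\sup_{i,\phi}\langle\xi_i(\phi),x\rangle^+$$

is convex, Lipschitz and minimal at $0$. We claim that $\langle\xi_i(\phi),\Gamma_j(\psi)\rangle\le g_j(\psi)$.

- If $i<j$, the left side is nonpositive by the last part of Lemma 5.1.
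- If $i>j$, it is at most $2c_i/h\le g_j(\ell_j)$.
- If $i=j$, put $E(s)=e^{-s/h}-\cos s+h^{-1}\sin s$. Then $E(0)=E'(0)=0$ and $E''+E>0$, so $E\ge0$ on $[-\pi,\pi]$. Take $s=\psi-\phi$.

Equality holds when $(i,\phi)=(j,\psi)$. Hence $\xi_j(\psi)\in\partial f(r\Gamma_j(\psi))$ in the stated region. Since (5.2) says that the velocity is $-\xi_j(\phi)$, Lemma 2.2(b) applies. ∎

**The common construction.** Let $x_0=x_1$ be a positive multiple of $e_0$ of norm at most $1$, and let $\alpha_1=0$. We shall choose indices $0=n_0<n_1<\cdots$ with gaps at least $2$. Stage $j$ consists of the iterations $n_{j-1}+1,\dots,n_j$. It starts with $w_{n_{j-1}+1}$ on the ray through $\mathbf a_j$.

Identify the plane of $\mathbf a_j,\mathbf b_j$ with $\mathbb C$, so that $\mathbf a_j=1$ and $\mathbf b_j=i$. We run the stage in this plane with the flow (5.1) or (5.2), taking $\alpha_k=0$ for $n_{j-1}+1<k\le n_j$. Put $\tilde\eta_k=\eta_k/(1-\beta_k)$. Then $x_{k+1}/(1-\beta_k)$ is the expected position of the orbit of $w_k$ at a random time. This time is $0$ with probability $\tilde\eta_k$ and is otherwise uniform on $[0,t_k]$.

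Write $n=n_j$, and define

$$\rho_j=\|w_{n_{j-1}+1}\|\prod_{k=n_{j-1}+1}^{n-1}(1-\beta_k),\qquad \phi_0=\arg x_n,\qquad \zeta=\frac{x_{n+1}}{(1-\beta_n)x_n}.$$

Given $\alpha\in(0,1)$, we end the stage with the inertial factor $\alpha_{n+1}=\alpha(1-\beta_n)/(1+\alpha\beta_n)\le\alpha$. A direct calculation gives

$$w_{n+1}=\frac{1-\beta_n}{1+\alpha\beta_n}\,\omega\,x_n,\qquad \omega=(1+\alpha)\zeta-\alpha.\tag{5.3}$$

The scalar factor lies between $(1-\beta_n)^2$ and $1$. We then *define* $\ell_j=\arg w_{n+1}$, so that the next stage starts on the ray through $\mathbf a_{j+1}$.

In each example we check the hypotheses of Lemma 5.2 and that all the orbit segments used lie in its regions. The lemma then supplies a single semigroup on $\ell^2$ for which Algorithm 3.3 reproduces all the stages.

**Lemma 5.3.** For each $\delta\in(0,1)$ there is $c_\delta\in(0,1)$ with the following property. Let $n=n_j$, $\kappa=(4q_n)^{-2/3}$ and $\alpha,\sigma>0$. Assume that

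$$\max\Big\{\alpha,\ \sigma,\ \tilde\eta_{n-1},\ \frac1{t_{n-1}}\sum_{k\le n-2}t_k\Big\}\le c_\delta,\qquad \tilde\eta_n+\kappa\le(1-\delta)\alpha.$$

Then there is a nonincreasing function $v_j$ with the two values

$$v=\frac{2\sqrt\kappa\,\sigma}{t_{n-1}},\qquad v'=\frac{\delta\alpha\sigma}{2t_n},$$

for which the orbit segments of stage $j$ under (5.1) stay in $0\le\phi\le\ell_j\le1/4$, and

$$(1-\beta_n)^2\Big(1+\frac{\delta\alpha\sigma^2}4\Big)\rho_j\le\|w_{n+1}\|\le2\rho_j,\qquad \|x_{n+1}-x_n\|\le(2\sigma+\beta_n)\rho_j.\tag{5.4}$$

**Proof.** Here $o(\cdot)$ refers to $c_\delta\to0$. Run the iterations $k<n$ of the stage with the constant speed $v$. Each multiplies the current point by $(1-\beta_k)\mathbb Ee^{i\Theta_k}$, where $\Theta_k\in[0,vt_k]$ is the angle travelled at the random time. We have

$$1\ge|\mathbb Ee^{i\Theta_k}|\ge\mathbb E\cos\Big(\Theta_k-\frac{vt_k}2\Big)\ge1-(vt_k)^2\Big(\frac1{24}+\frac{\tilde\eta_k}8\Big).$$

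Consequently,

$$\Big(1-(1+o(1))\frac{\kappa\sigma^2}6\Big)\rho_j\le\|x_n\|\le\rho_j.\tag{5.5}$$

The angles visited so far are nonnegative and at most $v\sum_{k<n}t_k<\sigma$. We may therefore set $v_j=v$ for $\phi<\phi_0+\sigma$, and $v_j=v'<v$ from there on.

At iteration $n$, the orbit reaches the angle $\phi_0+\sigma$ at time $\sigma/v=2\kappa t_n$. Write its angle at the random time as $\phi_0+\sigma+U$. Then $\zeta=e^{i\sigma}\mathbb Ee^{iU}$, and

$$-\sigma\le U\le\frac{\delta\alpha\sigma}2,\qquad \mathbb E(-U)^+\le(\tilde\eta_n+\kappa)\sigma,\qquad \mathbb EU^2\le\Big(\tilde\eta_n+\frac{2\kappa}3+o(\alpha)\Big)\sigma^2.$$

It follows that $e^{-i\sigma}\omega=1+O(\alpha\sigma)$, and

$$\operatorname{Im}(e^{-i\sigma}\omega)\ge\alpha\sin\sigma-(1+\alpha)(\tilde\eta_n+\kappa)\sigma\ge(\delta-o(1))\alpha\sigma,$$

$$\operatorname{Re}(e^{-i\sigma}\omega)\ge1+\alpha(1-\cos\sigma)-\frac{1+\alpha}2\,\mathbb EU^2\ge1+\Big(\alpha-\tilde\eta_n-\frac{2\kappa}3-o(\alpha)\Big)\frac{\sigma^2}2.$$

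The first inequality gives $\ell_j>\phi_0+\sigma+\delta\alpha\sigma/2$, so $w_{n+1}$ lies beyond all the orbit segments used. Also $\ell_j=O(\sigma)$, so $\ell_j\le1/4$.

The second inequality and (5.5) give $|\omega|\,\|x_n\|\ge\big(1+(\delta-o(1))\alpha\sigma^2/2\big)\rho_j$. Together with (5.3), $|\omega|\le2$ and $|\zeta-1|\le2\sigma$, this proves (5.4). ∎

By (5.4) and induction, all radii in stage $j$ are at most $2^{j-1}$, as Lemma 5.2(a) requires.

In the next two examples we fix $\delta\in(0,1/2)$ and take $t_n=q^n$, with $q$ large in terms of $\delta$. The sequences $\beta_n,\theta_n$ are arbitrary subject to Assumption 3.2 and $\theta_n\to1$. We take $n_1$ sufficiently large and $n_{j+1}=n_j+2$.

**Example 5.4** (unbounded iterates with $T\in\mathcal N$). Let $\kappa=\kappa_{\mathcal N}(q)$, $\alpha=\kappa/(1-2\delta)$ and $\sigma=c_\delta$. For large $q$, and then large $n_1$, Lemma 5.3 applies at every stage. Since $1/q=4\kappa^{3/2}$,

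$$\frac{\sup v_{j+1}}{\inf v_j}=\frac{4\sqrt\kappa}{\delta\alpha q}\le\frac{16\kappa}\delta\le\frac14.$$

So Lemma 5.2(a) applies. By (5.4) and $\beta_n\to0$, we have $\liminf\rho_{j+1}/\rho_j>1$. Hence $\{x_n\}$ is unbounded, although $\alpha_n\le\kappa_{\mathcal N}(q)/(1-2\delta)$ for all $n$.

**Example 5.5** (unbounded iterates with $T\in\mathcal G$). Use the flow (5.2) with

$$\alpha=\frac{\kappa_{\mathcal G}(q)}{1-\delta},\qquad h=(\log q)^{-2},\qquad c_j=\frac{h^4\rho_j}{t_{n_j-1}}.$$

Choose $n_1$ so that $\tilde\eta_n\le h$ for $n\ge n_1$. All asymptotic estimates below refer to $q\to\infty$ with $\delta$ fixed, and are uniform in $j$.

Write $n=n_j$. The speed of the flow is at most $2c_j/h$ for $\phi\ge0$, and $\sum_{k<n}t_k\le2t_{n-1}$. By induction, the orbit segments before iteration $n$ have nonnegative angles and stay within $4h^3\rho_j$ of the real ray $[\rho_j,\infty)$. In the same way,

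$$|x_n-\rho_j|\le4h^3\rho_j,\qquad \phi_0=O(h^3).\tag{5.6}$$

Put $\mu=1/h-h$. The solution of (5.2) starting at $x_n$ is

$$r=\|x_n\|e^{-h(\phi-\phi_0)},\qquad e^{\mu(\phi-\phi_0)}=1+\frac s{s_0},\qquad s_0=\frac{h\|x_n\|}{\mu g_j(\phi_0)}\sim\frac{t_{n-1}}{h^2}.$$

The angle travelled by time $t_n$ is $\sigma=\mu^{-1}\log(1+t_n/s_0)\sim h\log q$. Thus

$$\sigma^2\sim h,\qquad h=o(\sigma),\qquad \alpha\sigma\sim\frac{2h}{1-\delta}.$$

Write the angle at the random time as $\phi_0+\sigma-U$, with $0\le U\le\sigma$. For a uniform time, the formula for $\phi$ gives $\mathbb P(U>u)\le e^{-\mu u}$. Including the atom of mass $\tilde\eta_n\le h$, we obtain $\mathbb EU\le(1+o(1))h$ and $\mathbb EU^2=O(h^2)$.

Since $e^{-i\sigma}\zeta=\mathbb E\big[e^{-h(\sigma-U)}e^{-iU}\big]$, it follows that $e^{-i\sigma}\omega=1+O(h)$, and

$$\operatorname{Im}(e^{-i\sigma}\omega)\ge\alpha\sin\sigma-(1+o(1))h\ge(1+\delta)h,$$

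$$\operatorname{Re}(e^{-i\sigma}\omega)\ge1+\alpha(1-\cos\sigma)-(1+o(1))h\sigma\ge1+\tfrac12\delta h\sigma.$$

The first inequality shows that $\phi_0+\sigma+h<\ell_j=\sigma+O(h)\le1/4$. So all the orbit segments lie in the region of Lemma 5.2(b). Moreover, $c_{j+1}/c_j\le2q^{-2}$ and $e^{-\ell_j/h}=q^{-1+o(1)}$. Hence $2c_{j+1}/h\le g_j(\ell_j)$, and the lemma applies.

Now fix such a $q$. The second inequality, (5.3) and (5.6) give $\liminf\rho_{j+1}/\rho_j>1$. Hence $\{x_n\}$ is unbounded, although $\alpha_n\le\kappa_{\mathcal G}(q)/(1-\delta)$ for all $n$.

**Example 5.6** (failure at the critical safeguard). Assume the hypotheses of Theorem 3.6(b). Take $\delta=1/2$, and for a stage ending at $n$ put

$$\alpha=4\kappa_n+\frac{32\beta_n}{c_\delta^2},\qquad \sigma=\sqrt{32\beta_n/\alpha}\le c_\delta.$$

Since $\kappa_n\to0$ and $q_n\to\infty$, Lemma 5.3 applies for all large $n$, and $\sigma\ge\beta_n$. By (5.4), $\beta_n\le2\beta_{n+1}$ and $\liminf\chi_n>0$, there is $K\ge1$ such that, for large $n$,

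$$\alpha_{n+1}\|x_{n+1}-x_n\|\le3\sqrt{32\beta_n\alpha}\;\rho_j\le K\varepsilon_{n+1}\rho_j.$$

Start from $x_0=x_1=e_0/K$ and take $n_1$ large. Let $n_{j+1}$ be the least index, at least $n_j+2$, for which $\rho_{j+1}\le1/K$. It exists because $\sum\beta_n=\infty$. The safeguard then holds at every iteration.

For $n=n_j$, the monotonicity of $\beta_n$ and $t_n$ gives

$$\sup v_{j+1}\le\frac{\sqrt{32\beta_n}}{t_{n+1}},\qquad \inf v_j=\frac{\sqrt{32\beta_n\alpha}}{4t_n}.$$

The ratio of these numbers is at most $4/(q_{n+1}\sqrt\alpha)\le2q_n^{-2/3}\le1/4$. So Lemma 5.2(a) applies.

Suppose that $x_n\to0$. Then $w_n\to0$, so $\rho_j\to0$ and eventually $n_{j+1}=n_j+2$. But then (5.4) gives

$$\rho_{j+1}\ge(1-\beta_{n_j})^3(1+4\beta_{n_j})\rho_j\ge\rho_j>0$$

for all large $j$, a contradiction.

**Proof of Theorems 3.5 and 3.6.** Theorem 4.2(a) gives $\alpha_{\mathcal C}^*(q)\ge\kappa/(1+C_0\sqrt\kappa)$, where $\kappa=\kappa_{\mathcal C}(q)$. Since $\delta$ is arbitrary, Examples 5.4 and 5.5 give the matching asymptotic upper bounds for $\mathcal N$ and $\mathcal G$. This proves Theorem 3.5. The two parts of Theorem 3.6 are Theorem 4.2(b) and Example 5.6. ∎

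## 6 Conclusion

When $\theta_n\to1$ and $t_{n-1}\le t_n\le qt_{n-1}$, the method (1.2) converges strongly with a fixed amount of inertia and no safeguard. As $q\to\infty$, the largest such amount is asymptotic to $(4q)^{-2/3}$ in general and to $2/\log q$ for convex gradient flows. The constants in both laws are exact, and the decay is a purely nonlinear effect.

We have not determined the thresholds at a fixed $q$. Our examples are infinite-dimensional and apply inertia at most at every second iteration, so they do not decide the thresholds in finite dimension or for constant $\alpha_n$.
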